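# Unfolding Embedology: A Trichotomy for the Robust Reach of Delay-Coordinate Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Takens' theorem, the delay vectors of a time series typically lie on a smooth copy of the hidden state space. The reach of this copy measures how tightly it is folded, and hence how much noise can be projected away. We study how the reach depends on the number of delays $M$, for smooth diffeomorphisms of closed manifolds and any smooth measurement function that yields an embedding. Along every compact chain-transitive invariant set, the worst-case inverse reach under sufficiently weak nonzero forcing obeys one of three laws. It is bounded if the set is uniformly hyperbolic. It has order $\sqrt M$ if the set is not hyperbolic but has a dominated splitting whose central bundles are lines. In every other case it is exponential in $M$. The law does not depend on the measurement function or the number of sensors. Without forcing, the upper bounds remain valid, a quadratic homoclinic tangency causes exponential growth, and the same three laws cover a $C^1$-dense set of smooth diffeomorphisms along their chain recurrent sets. For unforced flows, the inverse reach is bounded along hyperbolic sets without equilibria and is at most polynomial along the Lorenz attractor.

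## 1 Introduction

### 1.1 Motivation and Contribution

An experiment usually records only a few of the variables that drive it. Nonlinear time-series analysis compensates by stacking consecutive readings into delay vectors. Takens' theorem [2, 3] justifies this step by showing that the vectors fill out an embedded copy of the state space.

Noisy delay vectors miss this copy, and they must be assigned to points on it before they can be interpreted as states. The distance up to which the nearest point is unambiguous is the *reach* [9]. The same quantity controls whether the topology of the reconstruction can be learned from samples [10]. A longer window supplies more data, but chaos is widely expected to fold the reconstruction more and more tightly. This is one aspect of the phenomenon known as irrelevancy [1, 5]. We therefore ask: *for which systems does a delay reconstruction remain well conditioned as the window grows?*

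Eftekhari, Yap, Wakin, and Rozell [1] meet this question in their stable version of Takens' theorem. Their guarantee involves the reach of a "trajectory attractor," which they leave unestimated. They pose its determination as an open problem, and suggest that it may be expressible through the geometry of the state space and the measurement parameters. They also ask whether better or additional measurement functions improve the embedding.

We show that the growth law of the inverse reach is set by the dynamics alone. We classify it completely when the guarantee must survive weak forcing of the system. Exponential folding is not a consequence of positive Lyapunov exponents or entropy: a uniformly hyperbolic attractor, however chaotic, keeps a fixed reach for all window lengths. The relevant property is the absence of a suitable dominated splitting, as happens at a homoclinic tangency.

Section 3.3 states the classification. Section 3.5 treats unforced systems and flows, for which we obtain sharp bounds and a dense classification but do not classify every system. The proofs are in the appendices.

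### 1.2 Delay-Coordinate Maps and Their Reach

Let $\mathbb A\subset\mathbb R^N$ be a closed smooth submanifold of dimension $d$, and let $\phi$ be a smooth diffeomorphism of $\mathbb A$. For example, $\phi$ may be the time-$T$ map of a flow, with $T$ fixed. Write $x_m=\phi^m(x)$. For a smooth measurement function $h:\mathbb A\to\mathbb R^P$, put
$$F_M(x)=\big(h(x_0),h(x_1),\dots,h(x_{M-1})\big).\tag{1}$$
Up to the order of its entries, this is the usual delay vector of the state $x_{M-1}$. When $P=1$, the image $F_M(\mathbb A)$ is the classical reconstruction. When $h$ is itself an embedding, the image is the trajectory attractor of [1].

We study the reach of $F_M(\mathbb A)$ along a compact invariant set $\Lambda\subset\mathbb A$. This set may be all of $\mathbb A$, or a strange attractor inside it.

### 1.3 Simplified Main Result

Suppose that $\Lambda$ is chain transitive and that $F_M$ is an embedding for some $M$. Allow the map applied at each step to differ from $\phi$ by a small fixed amount $\varepsilon>0$, and take the worst case among trajectories near $\Lambda$. Add noise orthogonal to the reconstruction. Projection is guaranteed to remove this noise exactly up to the following sizes.

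| Dynamics on $\Lambda$ | Euclidean size (reach) | Size per sample |
|---|---|---|
| hyperbolic | at least a constant | at least a constant |
| line-dominated, not hyperbolic | $\asymp M^{-1/2}$ | $\asymp M^{-1}$ |
| all other cases | $e^{-\Theta(M)}$ | $e^{-\Theta(M)}$ |

Here *line-dominated* means that the directions which are neither uniformly contracted nor uniformly expanded split into lines with strictly ordered growth rates. No intermediate law occurs.

## 2 Background and Related Work

### 2.1 Takens' Embedding Theorem

Suppose that $\phi$ has finitely many periodic orbits of period at most $2d$, each with distinct multipliers. Then $F_{2d+1}$ is an embedding for a generic scalar $h$ [2, 4]. We use only the conclusion of this theorem, so our results apply to every measurement function for which it holds.

### 2.2 Related Work

Casdagli et al. [5] analyze noise amplification in the small-noise limit. Distance preservation is studied in [6, 7] for linear systems and in [1] for nonlinear ones. Śpiewak [8] proves pointwise Lipschitz inversion with fewer delays. These results do not bound the reach as $M$ grows.

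Work on trajectory fitting has long identified tangencies as a source of difficulty [11, 12], and multiple minima have been observed for long assimilation windows [13]. Lalley [14] and Ridout and Judd [15] prove noise-reduction results for hyperbolic systems. Our hyperbolic estimate uses the standard Green's function argument of shadowing theory. Related stability properties characterize structural stability; see Franks [16] for time-dependent perturbations and Pilyugin and Tikhomirov [17] for Lipschitz shadowing. We know of no earlier classification of the reach.

Several other ideas are borrowed. The $\sqrt M$ upper bound adapts Levinson's method of asymptotic integration [18]. The rotation of directions inside an undominated bundle follows the philosophy of Bonatti, Díaz, and Pujals [19]. For flows we measure displacement relative to the local speed, as in Liao's rescaled Poincaré flow (see [26]).

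### 2.3 Smooth Dynamics

The set $\Lambda$ is *chain transitive* if, for each $\delta>0$, any point of $\Lambda$ can be joined to any other by a $\delta$-pseudo-orbit in $\Lambda$. Transitive attractors and $\omega$-limit sets have this property. The *chain recurrent set* $\mathcal R(\phi)$ consists of the points lying on closed $\delta$-pseudo-orbits for every $\delta>0$.

A continuous invariant subbundle of $T_\Lambda\mathbb A$ is *contracted* if some $D\phi^n$, $n\ge1$, has norm at most $1/2$ on it. It is *expanded* if it is contracted for $\phi^{-1}$. A continuous invariant splitting $V_1\oplus\dots\oplus V_\ell$ is *dominated* if, for some $n\ge1$ and all $i$,
$$|D\phi^nv|\le\tfrac12|D\phi^nv'|$$
whenever $v\in V_1\oplus\dots\oplus V_i$ and $v'\in V_{i+1}\oplus\dots\oplus V_\ell$ are unit vectors at the same point.

**Definition 2.1.** The set $\Lambda$ is *line-dominated* if it has a dominated splitting
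$$T_\Lambda\mathbb A=E^s\oplus E^1\oplus\dots\oplus E^k\oplus E^u$$
with $E^s$ contracted, $E^u$ expanded, and $\dim E^i=1$. The outer bundles may be trivial. The set is *hyperbolic* if one can take $k=0$.

This is the form of partial hyperbolicity used in [24]. We rely on three published results.

**Theorem 2.1 (Selgrade [21]; see [22, §5.2]).** *If $\Lambda$ is chain transitive, then $T_\Lambda\mathbb A$ has a dominated splitting $V_1\oplus\dots\oplus V_\ell$, $\ell\ge1$, such that the map induced by $D\phi$ on each projective bundle $\mathbb PV_i$ is chain transitive.*

The references treat flows. The statement for maps follows by suspension.

**Theorem 2.2 (San Martin and Tonelli [23]).** *For $k\ge2$, a subsemigroup of $SL(k,\mathbb R)$ that has nonempty interior and acts transitively on projective space is the whole group.*

**Theorem 2.3.**

*(a) (Crovisier, Sambarino, and Yang [24].) Every diffeomorphism is a $C^1$ limit of diffeomorphisms that either have a homoclinic tangency or belong to a $C^1$-open set on which $\mathcal R$ is covered by finitely many line-dominated sets.*

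*(b) (Aoki; Hayashi [25].) The set $\mathcal R(\phi)$ is hyperbolic, meaning a finite union of hyperbolic sets, if and only if all periodic orbits of all diffeomorphisms $C^1$-near $\phi$ are hyperbolic.*

## 3 Main Result

### 3.1 Measurement Apparatus

We make one assumption on the measurement function.

**A1.** The map $F_{M_0}$ is an embedding of $\mathbb A$ for some $M_0$.

The inclusion $\mathbb A\subset\mathbb R^N$ always satisfies A1. Throughout, $M\ge M_0$.

Fix any integer $r\ge2$. An *$\varepsilon$-forcing* is a sequence $\psi=(\psi_m)$ of smooth diffeomorphisms, each within $C^r$-distance $\varepsilon$ of $\phi$. Its trajectories satisfy $x_{m+1}=\psi_m(x_m)$, and its delay map is again given by (1). For small $\varepsilon$ this map is still an embedding. Such sequences model external driving or drifting parameters [4].

### 3.2 Condition Number

For a sequence of vectors, let $\|a\|_p=(\sum_m|a_m|^p)^{1/p}$, and let $\operatorname{dist}_p$ be the associated distance. Fix $\psi$ and $x$. Let $\mathcal T$ be the tangent space of $F_M(\mathbb A)$ at $F_M(x)$, and write $\Delta=F_M(y)-F_M(x)$. For $p\in[1,2]$, define
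$$\kappa_p(\psi,x,M)=\max\Big\{1,\ \sup_{y\in\mathbb A\setminus\{x\}}\frac{2\operatorname{dist}_p(\Delta,\mathcal T)}{\|\Delta\|_2^2}\Big\}.$$
By Federer's criterion [9, Theorem 4.18],
$$\sup_{x\in\mathbb A}\kappa_2=\max\{1,\ 1/\operatorname{rch}F_M(\mathbb A)\}.$$

To interpret $\kappa_p$, let $1/p+1/q=1$. For any noise vector $n$,
$$\|n-\Delta\|_2^2-\|n\|_2^2=\|\Delta\|_2^2-2\langle n,\Delta\rangle .$$
By duality, the maximum of $\langle n,\Delta\rangle$ over $n\perp\mathcal T$ with $\|n\|_q\le1$ is $\operatorname{dist}_p(\Delta,\mathcal T)$. Hence
$$n\perp\mathcal T,\ \ \|n\|_q<1/\kappa_p\ \Longrightarrow\ F_M(x)\text{ is the unique point of }F_M(\mathbb A)\text{ nearest to }F_M(x)+n.\tag{2}$$
When $\kappa_p>1$, no larger threshold works. The two columns in Section 1.3 correspond to $p=2$ and $p=1$.

Finally, define the *robust condition number*
$$K_p^\varepsilon(M)=\sup\big\{\kappa_p(\psi,x,M):\ \psi\text{ an }\varepsilon\text{-forcing},\ \operatorname{dist}(x_m,\Lambda)\le\varepsilon\text{ for }0\le m<M\big\}.$$
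Thus $K^0_p(M)$ describes the unforced system along $\Lambda$.

### 3.3 Main Result

**Theorem 3.1 (Trichotomy).** *Let $\Lambda$ be compact, invariant, and chain transitive, and let $h$ satisfy A1. There is $\varepsilon_0>0$ such that the following holds for each $\varepsilon\in(0,\varepsilon_0]$ and $p\in[1,2]$, with constants $c,C>0$ independent of $M$.*

*(I) If $\Lambda$ is hyperbolic, then $K_p^\varepsilon(M)\le C$.*

*(II) If $\Lambda$ is line-dominated and not hyperbolic, then $cM^{1/p}\le K_p^\varepsilon(M)\le CM^{1/p}$.*

*(III) If $\Lambda$ is not line-dominated, then $ce^{cM}\le K_p^\varepsilon(M)\le Ce^{CM}$.*

*The upper bounds also hold for $\varepsilon=0$, and they do not require chain transitivity.*

The proof occupies Appendices A–C. The three cases are exhaustive, so each implication is an equivalence. In case (I) we can also handle noise that is not orthogonal to the reconstruction.

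**Corollary 3.2 (Least squares with arbitrarily long windows).** *Let $\Lambda$ be hyperbolic and let $h$ satisfy A1. There are $\sigma_0,C>0$ such that, for all $M\ge M_0$, $x\in\Lambda$, and $\|n\|_\infty\le\sigma\le\sigma_0$, the function*
$$y\mapsto\|F_M(y)-F_M(x)-n\|_2$$
*has a unique global minimizer on $\mathbb A$. This minimizer satisfies $\sum_{m<M}|y_m-x_m|\le C\sigma$.*

Thus every sample may be corrupted by $\sigma$, while the error summed over the whole window remains of order $\sigma$.

### 3.4 Observations and Interpretation

**Remark 3.1 (Choice of sensors).** Lemma A.1 shows that any two fixed measurement functions satisfying A1 have condition numbers within a constant factor of each other, uniformly in $M$. This holds with or without forcing. Changing or adding sensors can improve the constants, but cannot change the law.

**Remark 3.2 (Reach and distortion).** One might instead ask that $F_M$ preserve distances between states, as in [1]. With positive entropy this is impossible for long windows, even if the sensors are redesigned for each $M$.

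**Proposition 3.3.** *Let $\Lambda$ have upper box dimension at most $D>0$. For each $M$, choose any measurement function, with any number of components, such that*
$$l_M|x-y|\le\|F_M(x)-F_M(y)\|_2\le u_M|x-y|\qquad(x,y\in\Lambda)$$
*with $l_M>0$. Then*
$$\liminf_{M\to\infty}\frac1M\log\frac{u_M}{l_M}\ge\frac{h_{\rm top}(\phi|_\Lambda)}{2D}.$$

The proof is in Appendix D. A chaotic hyperbolic attractor is therefore stretched exponentially by the delay map, while the reach along it stays bounded below.

**Remark 3.3 (What a small reach means).** A nearest point to $F_M(x)+n$ always lies within $2\|n\|_2$ of $F_M(x)$. What fails in case (III) is the ability to remove noise by projection. Exponentially small orthogonal noise can already make a wrong trajectory the better fit.

### 3.5 Extensions to Unforced Systems and Flows

Let $O$ be a hyperbolic periodic orbit of $\phi$, or a nonconstant hyperbolic periodic orbit of a flow with time-$T$ map $\phi$. We call $x_*\in W^s(O)\cap W^u(O)$ a *quadratic tangency* if there exist

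- a covector $\omega$ vanishing on $T_{x_*}W^s+T_{x_*}W^u$, and
- smooth curves $\gamma^s\subset W^s$ and $\gamma^u\subset W^u$ through $x_*$, with the same nonzero velocity,

such that $\omega(\ddot\gamma^s(0)-\ddot\gamma^u(0))\ne0$. For $a,b>0$, put $\chi(a,b)=ab/(a+b)$.

**Theorem 3.4 (Unforced systems).** *Let $\Lambda$ be compact and invariant, and assume A1.*

*(a) If $\|D\phi^{\pm n}\|\le C_0e^{\lambda_\pm n}$ on $\Lambda$ for all $n\ge0$, with $\lambda_\pm>0$, then $K_p^0(M)\le Ce^{\chi(\lambda_+,\lambda_-)M}$.*

*(b) Suppose that $\Lambda$ contains a quadratic tangency of $O$. Let $\lambda_u,\lambda_s>0$ be the weakest expansion and contraction exponents of $O$ per sample. Then*
$$\liminf_{M\to\infty} M^{-1}\log K_p^0(M)\ge\chi(\lambda_u,\lambda_s).$$

*(c) For every invariant probability measure, $M^{-1}\log\kappa_p(\phi,x,M)\to0$ at almost every $x$.*

*In (d) and (e), each diffeomorphism is considered with $\Lambda$ equal to its own chain recurrent set, and with any $h$ satisfying A1 for it.*

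*(d) For a $C^1$-dense set of smooth diffeomorphisms, $K_p^0(M)$ obeys one of the three laws of Theorem 3.1.*

*(e) The set $\mathcal R(\phi)$ is hyperbolic if and only if $K_p^0(M)$ is bounded in $M$ for each smooth diffeomorphism in some $C^1$-neighborhood of $\phi$.*

An unforced flow has a time-translation symmetry, which gives further bounds.

**Theorem 3.5 (Flows).** *Let $\phi$ be the time-$T$ map of a smooth vector field $X$. Let $\Lambda$ be compact and flow-invariant, and assume A1.*

*(a) If $X\ne0$ on $\Lambda$ and $T_\Lambda\mathbb A=E^s\oplus\mathbb RX\oplus E^u$, with $E^s$ contracted and $E^u$ expanded, then $K_2^0(M)\le C$.*

*(b) Suppose that $\Lambda$ has a flow-invariant dominated splitting $E^s\oplus E^c$, with $E^s$ contracted and $\dim E^c=2$. Suppose also that $DX|_{E^c}$ has one positive and one negative eigenvalue at each equilibrium in $\Lambda$. Then $K_p^0(M)\le CM^{2+1/p}$.*

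These theorems are proved in Appendices D and E.

## 4 Examples

### 4.1 The Three Laws without Forcing

The cat map of the two-torus is hyperbolic and satisfies the hypotheses of Section 2.1. For a generic scalar $h$, its reconstructions therefore have reach bounded below for all $M\ge5$.

The circle map $\theta\mapsto\theta+\frac12(1-\cos\theta)$ is line-dominated. Its fixed point has multiplier $1$ and nonzero second derivative. By Theorem 3.1 and Lemma D.1, the reach has order exactly $M^{-1/2}$.

Now take a surface diffeomorphism with a quadratic tangency at a saddle [29], and let $\Lambda$ be the closure of the tangency orbit. Theorem 3.4(a) applies with any $\lambda_+>\lambda_u$ and $\lambda_->\lambda_s$. Together with part (b), it gives
$$\lim_{M\to\infty}\frac1M\log K_p^0(M)=\frac{\lambda_u\lambda_s}{\lambda_u+\lambda_s}.$$
Both exponents in that theorem are therefore sharp.

Such a map exists on the same torus as the cat map, and both can be observed through the same embedding $h$. So the reach of the trajectory attractor cannot be expressed through the state space and measurement parameters alone, as was suggested in [1].

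### 4.2 The Role of Forcing

For a minimal translation of the two-torus, the difference between two trajectories is constant in flat coordinates. Lemma A.1 then shows that $K_p^0$ is bounded. Since $D\phi$ is the identity, the torus is not line-dominated, and case (III) applies for each $\varepsilon>0$. The assumption $\varepsilon>0$ in the lower bounds of Theorem 3.1 thus cannot be dropped.

### 4.3 The Lorenz Attractor

Modify the Lorenz equations outside a trapping region so that they define a flow on $S^3$. At the classical parameters the attractor is singular hyperbolic [27, 28], so it has the splitting required in Theorem 3.5(b). Its only equilibrium is the origin, where the eigenvalues on $E^c$ are $-8/3$ and about $11.8$. For any $T$ and $h$ satisfying A1, the reach along the attractor is at least $cM^{-5/2}$.

## 5 Conclusions and Open Problems

Under weak forcing, the conditioning of a long delay reconstruction along a chain-transitive set is determined by its dominated splitting. Two questions remain for unforced systems.

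- Theorem 3.4(d) is a density statement. Which laws occur for $C^r$-generic systems, $r\ge2$?
- We do not expect the exponent $5/2$ to be optimal. What is the true rate for the Lorenz attractor?

## Appendix A. Reduction to the Linearized Dynamics

Constants $c,C,c_0$ may depend on the fixed data, but never on $M$, the forcing, or the trajectories. We take $\varepsilon_0$ small. Then the maps $D\psi_m^{\pm1}$ are uniformly bounded. By A1, the delay maps formed from any $M_0$ consecutive samples of a forced system are uniformly bi-Lipschitz.

Fix a forcing and a trajectory $x_0,\dots,x_{M-1}$. Put $L_m=D\psi_m(x_m)$, and let $L(m,j)$ be the linear propagator from time $j$ to time $m$, in either direction. Let $\mathcal V$ be the space of *solutions* of $v_{m+1}=L_mv_m$. Then $\mathcal T=\{(Dh(x_m)v_m)_m:v\in\mathcal V\}$.

An *adjoint solution* is a sequence of covectors with $\omega_m=\omega_{m+1}\circ L_m$. For $v\in\mathcal V$, the number $\omega_m(v_m)$ does not depend on $m$.

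Let $y_m$ be a second trajectory of the same forcing, and let $\pi_m$ be the orthogonal projection onto $T_{x_m}\mathbb A$. Set
$$e_m=|y_m-x_m|,\qquad z_m=\pi_m(y_m-x_m).$$
Taylor's formula gives
$$\begin{gathered}|z_m|\le e_m\le|z_m|+Ce_m^2,\qquad \Delta_m=Dh(x_m)z_m+O(e_m^2),\\ z_{m+1}=L_mz_m+f_m,\qquad |f_m|\le Ce_m^2.\end{gathered}\tag{3}$$
These estimates hold for all $y$, because they are trivial when $e_m$ is bounded below.

**Lemma A.1.** *We have $\|\Delta\|_2\asymp\|e\|_2$ and*
$$\kappa_p\asymp1+\sup_{y\ne x}\frac{\operatorname{dist}_p(z,\mathcal V)}{\|e\|_2^2}.$$

*Proof.* Cover the window by blocks of $M_0$ consecutive indices, using each index at most twice. The bi-Lipschitz property on each block gives the first claim.

For $v\in\mathcal V$, (3) gives $\|\Delta-Dh\,v\|_p\le C\|z-v\|_p+C\|e\|_2^2$. Conversely, on each block, $z-v$ differs from a solution by $O(\sum_{\rm block}e_j^2)$. The derivative of the block's delay map is bounded below, so
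$$\max_{\rm block}|z_m-v_m|\le C\sum_{\rm block}\big(|\Delta_j-Dh(x_j)v_j|+e_j^2\big).$$
Hence $\|z-v\|_p\le C\|\Delta-Dh\,v\|_p+C\|e\|_2^2$. ∎

Now let $y(s)$ be a smooth curve through $x$ with nonzero velocity. Then $z_m(s)=sv_m+\frac12s^2w_m+o(s^2)$, where $v\in\mathcal V$. The *second variation* $w$ satisfies
$$w_{m+1}=L_mw_m+B_m(v_m,v_m),\tag{4}$$
where $B_m$ is the covariant Hessian of $\psi_m$ at $x_m$. Letting $s\to0$ in Lemma A.1 gives
$$\kappa_p\ge c\,\operatorname{dist}_p(w,\mathcal V)/\|v\|_2^2.\tag{5}$$

For upper bounds we use variation of constants. Let $\Pi_m$ be projections with $L_m\Pi_m=\Pi_{m+1}L_m$, and put $\Pi'_m=I-\Pi_m$. For $a\le m\le b$,
$$\begin{aligned}z_m={}&L(m,a)\Pi_az_a+L(m,b)\Pi'_bz_b\\&+\sum_{a\le j<m}L(m,j+1)\Pi_{j+1}f_j-\sum_{m\le j<b}L(m,j+1)\Pi'_{j+1}f_j.\end{aligned}\tag{6}$$

**Lemma A.2 (Maximum principle).** *Let $s_m>0$ satisfy $s_m\le Cs_{m+1}$ on $[a,b]$. Suppose that, on this interval,*
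$$\|L(m,j)\Pi_j\|\le C\frac{s_m}{s_j}\quad(j\le m),\qquad\|L(m,j)\Pi'_j\|\le C\frac{s_m}{s_j}\quad(j\ge m).$$
*If $\|e\|_1\le c_0$, with $c_0$ small, then*
$$\max_{a\le m\le b}\frac{|z_m|}{s_m}\le C\Big(\frac{|z_a|}{s_a}+\frac{|z_b|}{s_b}\Big).$$

*Proof.* By (3), $e_j\le2|z_j|$, so $|f_j|\le Ce_j|z_j|$. Call the maximum $R$. Dividing (6) by $s_m$ gives $R\le C(|z_a|/s_a+|z_b|/s_b)+C\|e\|_1R$. Absorb the last term. ∎

## Appendix B. Proof of Theorem 3.1 (Upper Bounds) and Corollary 3.2

We use the standard persistence of dominated splittings [20, Appendix B]. Domination, contraction, and expansion are expressed by strict cone conditions on a fixed iterate. For small $\varepsilon_0$, these conditions hold along every forced trajectory that stays within $\varepsilon_0$ of $\Lambda$. We extend the finite sequence $L_m$ at both ends along true orbits of nearby points of $\Lambda$. The cone criterion then gives an $L_m$-invariant splitting with the same dimensions, uniformly bounded projections, and uniform rates.

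**Case (I).** Apply (6) on the whole window, with $\Pi$ the projection onto $E^s$ along $E^u$. The first two terms form some $v\in\mathcal V$. The kernels in the sums are at most $C\lambda^{|m-j|}$, with $\lambda<1$. Thus
$$\|z-v\|_p\le\|z-v\|_1\le C\|e\|_2^2,\tag{7}$$
and Lemma A.1 applies.

**Case (II).** Since $\|e\|_1\|e\|_p\le M^{1/p}\|e\|_2^2$, it suffices to show that
$$\operatorname{dist}_p(z,\mathcal V)\le C\|e\|_1\|e\|_p+C\|e\|_2^2.\tag{8}$$
If $\|e\|_1>c_0$, compare $z$ with $0\in\mathcal V$. Assume therefore that $\|e\|_1\le c_0$. The components in $E^s$ and $E^u$ are handled as in (7).

Fix a central line $E^i$. Let $s_m$ be the length of a nonzero solution in it, and put $\rho_m=|z_m|/s_m$. By domination, Lemma A.2 applies on every subinterval, with $\Pi$ the projection onto $E^s\oplus E^1\oplus\dots\oplus E^i$. Choose $m_*$ to minimize $\rho_m$. Then
$$\rho_j\le C(\rho_{m_*}+\rho_m)\le2C\rho_m\qquad\text{for all }j\text{ between }m_*\text{ and }m.$$
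Let $v^i$ be the solution in $E^i$ that agrees with the component $z^i$ at time $m_*$. Summing over $j$ between $m_*$ and $m$, we obtain
$$|z^i_m-v^i_m|\le C\sum_j\frac{s_m}{s_{j+1}}e_j|z_j|\le Cs_m\sum_je_j\rho_j\le C\|e\|_1|z_m|.$$
Adding the finitely many components proves (8).

**Case (III).** Propagating $z_0$ forward gives $v\in\mathcal V$ with $\|z-v\|_1\le Ce^{CM}\|f\|_1\le Ce^{CM}\|e\|_2^2$. ∎

*Proof of Corollary 3.2.* A minimizer $y$ exists by compactness. Comparing it with $x$ gives $\|\Delta\|_2^2\le2\langle n,\Delta\rangle$, so $\|e\|_2^2\le C\sigma\|e\|_1$.

Hyperbolicity gives $\|v\|_1\le C\|v\|_\infty$ for every $v\in\mathcal V$. Apply this to the solution in (7). With (3), it yields
$$\|e\|_1\le C(\|e\|_2+\|e\|_2^2).$$
For small $\sigma_0$, these two inequalities imply $\|e\|_2\le C\sigma$, and then $\|e\|_1\le C\sigma$.

In particular, the trajectory of $y$ stays within $\varepsilon_0$ of $\Lambda$. The residual $n-\Delta$ is normal to the reconstruction at $F_M(y)$, and its supremum norm is at most $C\sigma$. Case (I) with $p=1$, together with (2), shows that $y$ is the only minimizer. ∎

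## Appendix C. Proof of Theorem 3.1 (Lower Bounds)

Constants in this appendix may depend on $\varepsilon$. Since $K_p^\varepsilon\ge1$, it suffices to treat large $M$.

### C.1 Paths

Fix a dominated splitting over $\Lambda$. A *$\delta$-step* consists of points $x,x'\in\Lambda$ and a linear map $L:T_x\mathbb A\to T_{x'}\mathbb A$ that preserves the splitting and satisfies
$$|x'-\phi(x)|<\delta,\qquad\|L-D\phi(x)\|<\delta.$$
Both linear maps are viewed here as maps into $\mathbb R^N$. A *path* is a concatenation of steps. A *loop* is a path that starts and ends at a fixed base point $o\in\Lambda$. By chain transitivity, compactness, and continuity of the splitting, any two points of $\Lambda$ are joined by a path whose length is bounded in terms of $\delta$.

We fix $\delta$ small compared with $\varepsilon$. Every step is then the 1-jet of a diffeomorphism within $C^r$-distance $\varepsilon$ of $\phi$. To see this, compose $\phi$ with a map that, in a chart of fixed size about $\phi(x)$, is the identity plus a cutoff times a polynomial of degree two with coefficients $O(\delta)$. Varying the quadratic term changes the Hessian at $x$ by any symmetric bilinear map of norm at most $\delta$, without changing the 1-jet.

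**Lemma C.1.** *Along a path with $M$ points, let $v\in\mathcal V$ be nonzero, and let the tangent vectors $g_m$ satisfy $|g_{m+1}-L_mg_m|\le\delta|v_m|^2$. Then*
$$K_p^\varepsilon(M)\ge c\operatorname{dist}_p(g,\mathcal V)/\|v\|_2^2.$$

*Proof.* Choose symmetric bilinear maps $S_m$, of norm at most $\delta$, with $S_m(v_m,v_m)=g_{m+1}-L_mg_m$. Realize the path by two forcings whose Hessians differ by $S_m$. By (4), their second variations differ by $g$ modulo $\mathcal V$. One of them is therefore at distance at least $\frac12\operatorname{dist}_p(g,\mathcal V)$ from $\mathcal V$. Apply (5). ∎

We also use the following consequence of compactness. If a bundle $V$ is neither contracted nor expanded, then for every $n$ there are $x,x'\in\Lambda$ with
$$\sigma_{\max}(D\phi^n|_{V(x)})\ge1,\qquad\sigma_{\min}(D\phi^n|_{V(x')})\le1.\tag{9}$$
Here $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme singular values.

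### C.2 Case (II)

Use the splitting of Definition 2.1. Some central line $V$ is neither contracted nor expanded, since otherwise $\Lambda$ would be hyperbolic.

Along the first segment in (9), multiply each step on $V$ by $1+\eta$, where $\eta>0$ is small compared with $\delta$. Join both ends to $o$ by paths of bounded length. For large $n$, this gives a loop whose multiplier on $V(o)$ has modulus greater than one. The second segment similarly gives a loop whose multiplier has modulus less than one.

Start with a unit vector in $V(o)$. At the end of each loop, follow the expanding loop if the current vector has length at most one, and the contracting loop otherwise. This gives an infinite path and a solution with $c\le|v_m|\le C$.

For a small fixed $t>0$, Lemma C.1 applies to $g_m=tmv_m$. Projection onto $V$ sends $\mathcal V$ to the multiples of $v$. Hence
$$\operatorname{dist}_p(g,\mathcal V)\ge c\min_{t'}\|(tm-t')_m\|_p\ge cM^{1+1/p}.$$
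Since $\|v\|_2^2\le CM$, the lower bound follows.

### C.3 Case (III)

Use the splitting of Theorem 2.1. It contains a bundle $V$ of dimension $k\ge2$ that is neither contracted nor expanded. Indeed, domination places the contracted bundles first and the expanded bundles last. If all remaining bundles were lines, $\Lambda$ would be line-dominated. Fix an orthonormal basis of $V(o)$.

*Step 1: loops realize all rotations, up to bounded scalars.* Let $\mathcal S\subset GL(k,\mathbb R)$ consist of the products along loops, restricted to $V(o)$. It is a semigroup. The products of loops of a given length form an open set, because the last step can be varied.

The semigroup acts transitively on lines. To see this, join two lines of $V(o)$ by a sufficiently fine pseudo-orbit in $\mathbb PV$. Each jump is realized by a splitting-preserving linear map close to the identity.

The elements of positive determinant also act transitively. Fix a line $\ell$.

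- If some element of negative determinant fixes $\ell$, we can precompose with it whenever necessary.
- Otherwise, all elements taking $\ell$ to a given line $\ell'$ have determinants of the same sign, as one sees by composing with an element taking $\ell'$ back to $\ell$. By openness, this sign is locally constant in $\ell'$. Projective space is connected, so the sign is always positive.

Normalize these elements to have determinant one. By Theorem 2.2, they fill $SL(k,\mathbb R)$. By compactness and openness, loops of bounded length suffice to cover $SO(k)$. Hence there is $C_1$ such that each rotation, multiplied by some scalar in $[C_1^{-1},C_1]$, belongs to $\mathcal S$.

*Step 2: one loop both expands and contracts strongly.* Join the two segments in (9) by a path of $\delta/2$-steps, and slide a window of $n$ steps along the result. Stop at the first window whose product on $V$ has $\sigma_{\min}\le1$.

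If this is the initial window, then $\sigma_{\max}\ge1$. Otherwise the preceding window has $\sigma_{\min}>1$, and a shift changes $\sigma_{\min}$ by a bounded factor. In both cases the selected product has $\sigma_{\min}\le1$ and $\sigma_{\max}\ge c$, with $c$ independent of $n$.

Along this window, let $a_m\in V$ be the solution that starts at the last right singular vector. Let $b_m\in V$ be the adjoint solution of the restricted maps that ends at the first left singular vector, with covectors identified with vectors. Then
$$|a_0|=|b_n|=1,\qquad|a_n|\le1,\qquad|b_0|\ge c,\qquad a_m\perp b_m.$$
After each step, apply the symmetric map of $V$ that multiplies $a_m$ by $1-\eta$, multiplies $b_m$ by $1+\eta$, and fixes their orthogonal complement. Leave the other bundles unchanged. For small fixed $\eta$, these are $\delta$-steps. The new product satisfies $\sigma_{\min}\le(1-\eta)^n$ and $\sigma_{\max}\ge c(1+\eta)^n$.

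Join both ends to $o$ by paths of bounded length, and take $n$ large. We obtain a loop with $\sigma_{\max}\ge2C_1^2$ and $\sigma_{\min}\le1/(2C_1^2)$.

*Step 3: a path with a tangency.* Compose this loop on both sides with loops from Step 1. By the singular value decomposition, we obtain loops $\Gamma_+$ and $\Gamma_-$ with diagonal products. For $\Gamma_+$, the first diagonal entry has modulus at most $1/2$ and the last has modulus at least $2$. For $\Gamma_-$, these roles are reversed.

Repeat $\Gamma_-$ at negative times and $\Gamma_+$ at positive times. Let $v_0$ be the first basis vector. Let $\omega_0$ be the last coordinate functional on $V(o)$, extended by zero on the other bundles. The resulting solution and adjoint solution satisfy
$$|v_m|+|\omega_m|\le Ce^{-c|m|}\qquad(m\in\mathbb Z).$$

Use a window $[-a,b]$ with $a+b=M-1$ and $|a-b|\le1$. Set $g_m=0$ for $m\le0$. Choose $g_1$ of length $\delta$ with $\omega_1(g_1)=\delta|\omega_1|$, and put $g_m=L(m,1)g_1$ for $m\ge1$. For every $v'\in\mathcal V$,
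$$\omega_b(g_b-v'_b)-\omega_{-a}(g_{-a}-v'_{-a})=\delta|\omega_1|.$$
Thus $\operatorname{dist}_p(g,\mathcal V)\ge ce^{cM}$. Since $\|v\|_2\le C$, Lemma C.1 completes the proof. ∎

## Appendix D. Proofs of Theorem 3.4 and Proposition 3.3

**Part (a).** A single term $f_j$ in (3) has two convenient particular solutions. One equals $L(m,j+1)f_j$ for $m>j$ and vanishes earlier. The other equals $-L(m,j+1)f_j$ for $m\le j$ and vanishes later. The smaller of their $\ell^1$ norms is at most
$$C|f_j|\min\{e^{\lambda_+(M-j)},e^{\lambda_-j}\}\le C|f_j|e^{\chi(\lambda_+,\lambda_-)M}.$$
Sum over $j$ and apply Lemma A.1.

**Part (b).** Put $x_m=\phi^m(x_*)$ for $-a\le m\le b$, and extend $\omega$ to an adjoint solution. The curves $\gamma^s$ and $\gamma^u$ have a common first variation $v$, and second variations $w^s$ and $w^u$. By (4), $w^s-w^u\in\mathcal V$. Hence $\omega_m(w^s_m-w^u_m)$ equals a constant $\beta\ne0$.

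For $m\ge0$, the orbit lies in a compact piece of $W^s$ and converges exponentially to $O$. The forward propagators restricted to $TW^s$ are therefore uniformly bounded, and $|v_m|\le C$. Apply (4) within $W^s$, and note that the part of $w^s_m$ normal to $W^s$ is $O(|v_m|^2)$. This gives $|w_m^s|\le C(1+m)$. Since $\omega_m$ annihilates $TW^s$, we also have $|\omega_m|\le e^{-(\lambda_u-o(1))m}$. The analogous estimates hold for $m\le0$, with $w^u$ and $\lambda_s$.

For every $v'\in\mathcal V$,
$$\omega_b(w^s_b-v'_b)-\omega_{-a}(w^s_{-a}-v'_{-a})=\omega_b(w^s_b)-\omega_{-a}(w^u_{-a})-\beta.$$
The right side tends to $-\beta$ as $a,b\to\infty$. Thus
$$\operatorname{dist}_p(w^s,\mathcal V)\ge c/(|\omega_b|+|\omega_{-a}|).$$
Choose $a+b=M-1$ with $\lambda_sa=\lambda_ub+O(1)$. Since $\|v\|_2^2\le CM$, (5) proves the claim.

**Part (c).** By Oseledets–Pesin theory [30], the following holds at almost every $x$, for each $\eta>0$. The projections $\Pi_j$ onto the directions with nonpositive exponents, along the remaining ones, satisfy
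$$\|L(m,j)\Pi_j\|\le C_{x,\eta}e^{\eta m}\quad(0\le j\le m),\qquad\|L(m,j)\Pi'_j\|\le C_{x,\eta}e^{\eta j}\quad(0\le m\le j).$$
Formula (6) and Lemma A.1 give $\kappa_p\le C_{x,\eta}Me^{\eta M}$.

**Parts (d) and (e).** We first record a lower bound at a neutral periodic orbit.

**Lemma D.1.** *Suppose that an orbit of period $n$ in $\Lambda$ has an $n$-periodic solution $v$ and an $n$-periodic adjoint solution $\omega$ with*
$$\beta:=\frac1n\sum_{j=0}^{n-1}\omega_{j+1}(B_j(v_j,v_j))\ne0.$$
*Then $K_p^0(M)\ge cM^{1/p}$.*

*Proof.* By (4), $\omega_m(w_m)=\beta m+O(1)$. Subtracting an element of $\mathcal V$ from $w$ changes this sequence by a constant. So $\operatorname{dist}_p(w,\mathcal V)\ge cM^{1+1/p}$ for large $M$. Apply (5). ∎

Suppose that $\mathcal R(\phi)$ is not hyperbolic. By Theorem 2.3(b), an arbitrarily small $C^1$ perturbation has a nonhyperbolic periodic orbit. By Franks' lemma (see [20]) and smoothing, we may assume that the map is smooth, and that its return map is linear near this orbit with a root of unity as an eigenvalue.

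Some nearby periodic orbit then has multiplier $1$ at its minimal period. It carries nonzero periodic $v$ and $\omega$. An arbitrarily small change of the Hessian at one of its points makes $\beta\ne0$. Thus $\phi$ is a $C^1$ limit of smooth maps to which Lemma D.1 applies.

This proves one direction of (e). The other follows from case (I), because hyperbolicity of $\mathcal R$ is a $C^1$-open condition by Theorem 2.3(b).

For (d), use the alternatives in Theorem 2.3(a). A map with a homoclinic tangency is a $C^1$ limit of smooth maps with quadratic tangencies. One smooths the map, restores a common tangent direction by a local perturbation, and then adjusts the quadratic term. Homoclinic orbits lie in $\mathcal R$, so (a) and (b) give the exponential law for these maps.

Next take a smooth map in the open set of Theorem 2.3(a). If its chain recurrent set is hyperbolic, $K_p^0$ is bounded. Otherwise we can perturb it within that open set so that Lemma D.1 applies. Together with the upper bound of case (II), this gives $K_p^0(M)\asymp M^{1/p}$. ∎

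*Proof of Proposition 3.3.* For $0\le j\le M$, the window starting at $j$ is covered by the windows starting at $0$ and at $M$. Hence
$$|x_j-y_j|\le\frac{u_M}{l_M}\big(|x_0-y_0|+|x_M-y_M|\big).$$
Fix $\eta>0$ and $D'>D$. Partition $\Lambda$ into at most $C_\eta(u_M/l_M)^{D'}$ cells of diameter less than $\eta l_M/(2u_M)$. Two points of an $(M,\eta)$-separated set cannot share a cell both at time $0$ and at time $M$. Such a set therefore has at most $C_\eta^2(u_M/l_M)^{2D'}$ points. Take logarithms, let $M\to\infty$, and then let $\eta\to0$ and $D'\to D$. ∎

## Appendix E. Proof of Theorem 3.5 (Flows)

Write $\phi_t$ for the flow, $X_m=X(x_m)$, and $u_m=|X_m|$. The sequence $(X_m)$ belongs to $\mathcal V$, so $u_{m+1}\asymp u_m$.

### E.1 Removing the Phase Shift

Suppose that $\|e\|_\infty$ is small. Suppose also that, on an interval $[a,b]$, the ratio $e_m/u_m$ is small and we are given hyperplanes $H_m\subset T_{x_m}\mathbb A$ uniformly transverse to $X_m$. Let $\mu_m$ be the functional with kernel $H_m$ and $\mu_m(X_m)=1$. Its norm is at most $C/u_m$.

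For $|\theta|\le1$ and any $x,y\in\mathbb A$,
$$\phi_{-\theta}(y)=y-\theta X(x)+O\big(|\theta||y-x|+\theta^2|X(x)|\big).\tag{10}$$
By the intermediate value theorem, for $m\in[a,b]$ there is $\theta_m$ with $|\theta_m|\le Ce_m/u_m$ such that
$$z'_m:=\pi_m\big(\phi_{-\theta_m}(y_m)-x_m\big)$$
lies in $H_m$. Put $\theta_m=\theta_a$ for $m<a$ and $\theta_m=\theta_b$ for $m>b$, and define $z'_m$ there by the same formula. Let $\tau_m=\theta_{m+1}-\theta_m$. Put $\xi_m=|z'_m|/u_m$ on $[a,b]$, and $\xi_m=|z'_m|$ elsewhere.

We claim that
$$z_m=z'_m+\theta_mX_m+O\big(|\theta_m|e_m+\theta_m^2u_m\big),\tag{11}$$
$$z'_{m+1}+\tau_mX_{m+1}=L_mz'_m+f'_m,\qquad|f'_m|\le C\xi_m|z'_m|.\tag{12}$$

Equation (11) follows from (10). The shifted point at time $m+1$ is obtained from the one at time $m$ by applying $\phi_{-\tau_m}\circ\phi$. So (10) and Taylor's formula give the equation in (12), with
$$|f'_m|\le C\big(|z'_m|^2+|\tau_m||z'_m|+\tau_m^2u_m\big).$$
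Outside $[a,b)$ we have $\tau_m=0$. Inside, applying $\mu_{m+1}$ gives $|\tau_m|\le C\xi_m+C|\tau_m|(\xi_m+|\tau_m|)$. Both $\xi_m$ and $\tau_m$ are small, so $|\tau_m|\le C\xi_m$. This proves (12).

### E.2 Part (a)

If $\|e\|_\infty>c_0$, then $\|z\|_2\le\|e\|_2^2/c_0$ and we are done. Otherwise apply Section E.1 on the whole window, with the invariant hyperplanes $H_m=E^s\oplus E^u$. Here $u_m\asymp1$ and $|z'_m|\le Ce_m$.

By (12), $\tau_m=O(|z'_m|^2)$, and $z'$ satisfies the linearized equation in $H_m$ with errors $O(|z'_m|^2)$. As in (7), $\operatorname{dist}_1(z',\mathcal V)\le C\|e\|_2^2$.

Let $\lambda<1$ be the hyperbolicity rate, and fix $\lambda_1\in(\lambda,1)$. Put $s_m=\lambda_1^m+\lambda_1^{M-1-m}$ and $R=\max_m|z'_m|/s_m$. Since $\sum_j\lambda^{|m-j|}s_j\le Cs_m$, formula (6) for $z'$ gives $R\le C\|e\|_\infty(1+R)$. Thus $R\le C\|e\|_\infty$. For a middle index $m_*$, it follows that
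$$\sum_m|\theta_m-\theta_{m_*}|\le C\|e\|_\infty^2\sum_j\big(1+\min(j,M-j)\big)s_j^2\le C\|e\|_2^2.$$
Since $(\theta_{m_*}X_m)_m\in\mathcal V$, (11) and Lemma A.1 finish the proof.

### E.3 Part (b)

If $M\|e\|_\infty>c_0$, then $\|z\|_p\le CM^{1+1/p}\|e\|_2^2$. So assume that $M\|e\|_\infty\le c_0$. The $E^s$-component of $X$ on $\Lambda$ is a bounded invariant section of a contracted bundle, and hence vanishes. Thus $X_m\in E^c$.

*Step 1: visits to equilibria.* The equilibria in $\Lambda$ are hyperbolic, so there are finitely many. Fix a small neighborhood $U$ of them. A *run* is a maximal interval of indices in the window with $x_m\in U$. If the whole window is one run, (7) applies near the hyperbolic fixed point. We exclude this case.

Along each run, persistence of the saddle gives an invariant splitting $E^c=E^-\oplus E^+$ into uniformly transverse lines, contracted and expanded respectively. Write $X_m=X_m^-+X_m^+$.

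We have $u_m\ge c$ outside $U$, and also at any endpoint of a run that is not an endpoint of the window. Call a run *long* if it has at least $n_0$ steps, where $n_0$ is a large constant. On the other runs, $u_m$ is bounded below. On a long run $[i,j]$ we have $|X_i^+|+|X_j^-|\le C\lambda^{n_0}$. So $X_i$ is nearly parallel to $E^-$ if $i>0$, and $X_j$ is nearly parallel to $E^+$ if $j<M-1$.

If the window begins with a long run, let $a$ be its last index; otherwise let $a=0$. If it ends with a long run, let $b$ be its first index; otherwise let $b=M-1$. We claim that
$$e_m\le C\|e\|_\infty u_m\qquad(a\le m\le b).\tag{13}$$
Only long runs in the interior of the window need attention. On such a run, let $\Pi$ project onto $E^s\oplus E^-$ along $E^+$. For $l\le m$, domination gives
$$\|L(m,l)\Pi_l\|\le C\frac{|X_m^-|}{|X_l^-|}\le C\frac{u_m}{u_l}.$$
The second inequality holds because $u\asymp|X^-|+|X^+|$, where $X^-$ contracts and $X^+$ expands. In the same way, $\|L(m,l)\Pi'_l\|\le Cu_m/u_l$ for $l\ge m$. Lemma A.2, with weights $u_m$, now proves (13).

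*Step 2: coordinates.* Define lines $Y_m\subset E^c$ as follows:

- on a long initial run, $Y_m=E^-$;
- on a long final run, $Y_m=E^+$;
- elsewhere, $Y_m=E^c\cap X_m^\perp$.

On the long initial and final runs, let $Z_m$ denote the other saddle line. The hyperplanes $H_m=E^s\oplus Y_m$ are uniformly transverse to $X_m$ on $[a,b]$. By (13), Section E.1 applies and gives
$$|\theta_m|+\xi_m\le C\|e\|_\infty,\qquad\Xi:=\sum_m\xi_m\le CM\|e\|_\infty\le Cc_0.$$

Choose nonzero vectors $\nu_m\in Y_m$ satisfying
$$L_m\nu_m=\nu_{m+1}+t_mX_{m+1},$$
where $t_m=\mu_{m+1}(L_m\nu_m)$ on $[a,b)$ and $t_m=0$ elsewhere. Then $|\nu_{m+1}|\asymp|\nu_m|$, and $|t_m|\le C|\nu_m|/u_m$ on $[a,b)$. Moreover,
$$\|L(j,l)|_{E^s}\|\le C|\nu_j|/|\nu_l|\qquad(l\le j).\tag{14}$$
On the end runs, (14) is domination. On $[a,b]$, the vector $\nu$ represents a solution in the quotient $E^c/\mathbb RX$, whose growth is at least the smallest singular value on $E^c$. So domination applies there too. A general interval splits into at most three such pieces.

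Write $z'_m=z^s_m+\gamma_m\nu_m+z^Z_m$. Here $z^s_m\in E^s$, and $z^Z_m$ lies in $Z_m$ on the end runs and vanishes on $[a,b]$. By (12), $z^s$ satisfies the linearized equation with errors $O(|f'_m|)$, and so does $z^Z$ on each end run. The remaining components satisfy
$$\gamma_{m+1}-\gamma_m=O\big(|f'_m|/|\nu_m|\big),\qquad\tau_m=\gamma_mt_m+O(\xi_m^2).\tag{15}$$

*Step 3: a one-sided maximum principle.* Put $\rho_m=|z'_m|/|\nu_m|$, so that $|f'_m|\le C\xi_m\rho_m|\nu_m|$. Fix $m$, and let $R=\max_{j\ge m}\rho_j$. For $j\ge m$, each component of $z'_j$, divided by $|\nu_j|$, has size at most $C\rho_m+C\Xi R$. Indeed:

- For $z^s$ and $\gamma\nu$, propagate forward from $m$, using (14) and (15).
- For $z^Z$ on the initial run, propagate backward from $z^Z_a=0$. In this direction $Z$ contracts and $\nu$ expands.
- For $z^Z$ on the final run, propagate forward from $\max(m,b)$, using $z^Z_b=0$ when $m\le b$. Again $Z$ contracts and $\nu$ expands.

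Since $\Xi$ is small, we conclude that $\rho_j\le C\rho_m$ for all $j\ge m$.

*Step 4: the approximating solution.* Let $\gamma=\gamma_{M-1}$. By (15) and Step 3, $|\gamma_m-\gamma|\le C\Xi\rho_m$. Hence
$$|\gamma_m-\gamma||\nu_m|\le C\Xi^2,\qquad|\tau_m-\gamma t_m|\le C\Xi\xi_m.$$
Summing the second estimate gives $\theta_m=\theta_a+\gamma\sum_{j<m}t_j+O(\Xi^2)$.

The sequence
$$v_m=L(m,0)z_0^s+\gamma\nu_m+\Big(\theta_a+\gamma\sum_{j<m}t_j\Big)X_m$$
belongs to $\mathcal V$. Both $|z^s_m-L(m,0)z^s_0|$ and $|z^Z_m|$ are at most $C\sum_j|f'_j|\le C\Xi^2$. With (11), we obtain
$$\|z-v\|_\infty\le C(\Xi^2+\|e\|_\infty^2)\le CM^2\|e\|_2^2.$$
Therefore $\operatorname{dist}_p(z,\mathcal V)\le CM^{2+1/p}\|e\|_2^2$, and Lemma A.1 completes the proof. ∎
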